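# Covert Bits Through Many Queues: A Sharp Threshold for Colluding Wardens in Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication over a queuing timing channel watched by $m$ wardens who pool their observations. Each packet joins the receiver's exponential queue and the queue of every warden. The wardens' queues run at load $\rho$. Their service times are i.i.d., have an exponential moment, and can be arbitrarily short. Let $\rho\uparrow1$ with $m=(1-\rho)^{-\beta+o(1)}$. We show that the keyless covert capacity tends to the full capacity of the receiver's queue at the given packet rate if $\beta<\kappa$, and to zero if $\beta>\kappa$. The threshold $\kappa>1$ is twice the persistence exponent of a Brownian motion above a frozen Brownian path, and it depends only on the coefficient of variation of the wardens' service times. For exponential wardens we prove $3/2\le\kappa\le2$, whereas adding up their individual information suggests a threshold of $1$. For these wardens, the key needed to approach full capacity is $((\beta-\kappa)^++o(1))\log\frac1{1-\rho}$ nats per packet.

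## I. Introduction

We consider the covert timing channel of Mukherjee and Ulukus [1]. Alice sends packets that enter two queues at once, one belonging to Bob and one to a warden. She hides a message in the packet timings, and the warden's departures must look as they would under Poisson traffic of rate $\lambda$. For exponential servers of rates $\mu_1$ at Bob and $\mu_2$ at the warden, reference [1] achieves every covert rate below $\lambda\log(\mu_1/\lambda)$ with any key rate above $\lambda(\log(\mu_2/\mu_1))^+$. Thus a warden who is slower than Bob costs Alice nothing. We ask how many slow wardens must join forces before she needs a key.

There is a natural guess. An exponential warden at load $\rho=\lambda/\mu_2$ learns $\log(1/\rho)\approx1-\rho$ nats per packet, and the wardens' servers are independent. So about $1/(1-\rho)$ wardens should be a match for Bob.

This guess is wrong by a power. As $\rho\uparrow1$, the critical number of wardens is $(1-\rho)^{-\kappa+o(1)}$, where $3/2\le\kappa\le2$ for exponential service. Below this threshold, Alice attains asymptotically the whole capacity of Bob's exponential queue without a key. Above it, her keyless rate vanishes. The same transition occurs for every warden service law that has an exponential moment and allows arbitrarily short services, with an exponent determined by its coefficient of variation.

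The reason is that the wardens tend to be idle at the same times. A packet's arrival time affects a warden's departures only if the packet finds that warden idle. On average a packet finds $m(1-\rho)$ idle wardens, but this average comes from rare packets that follow unusually light traffic on many time scales. Given a typical arrival history, a warden is idle with the much smaller probability $(1-\rho)^{\kappa+o(1)}$. We show that this typical value decides the covert capacity.

*Related Work:* Anantharam and Verdú [2] found the capacity of the exponential queue. Reference [1] combines their result with channel resolvability [3] and proves achievability against one warden. References [4], [5] study covert timing on Poisson and renewal packet channels with a secret codebook, and [6], [7] study covert insertion of jobs into a queue. Secrecy with parallel queues is treated in [8], and collaborating wardens on wireless channels in [9]. We know of no earlier result on a coalition of wardens behind queues.

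Parallel queues with common arrivals were analyzed by Flatto and Hahn [10]. The exponent that governs our problem is due to Mallein and Miłoś [11], who proved that it exists and exceeds the classical value. We use their theorem, and our contributions are the coding theorems and explicit bounds on the exponent. The keyless converse is in the spirit of Gács and Körner [12]. The bounds use Breiman's square-root boundary [13] and Borell's reverse hypercontractivity [14].

## II. System Model

Alice chooses arrival times $\mathbf A=(a_1,\dots,a_n)$ with $0\le a_1\le\dots\le a_n$. All queues start empty and serve packets in order. The departure times at Bob and at warden $j\in\{1,\dots,m\}$ are

$$d_k=\max(d_{k-1},a_k)+S_k,\qquad e^j_k=\max(e^j_{k-1},a_k)+T^j_k,\tag{1}$$

with $d_0=e_0^j=0$. The service times are independent of each other and of everything Alice holds. The $S_k$ are exponential with a fixed rate $\mu_1>\lambda$. The $T_k^j$ are distributed as $\rho Y/\lambda$, where $0<\rho\le1$ and $Y\ge0$ has a fixed law satisfying

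$$\mathbb EY=1,\qquad \mathbb Ee^{sY}<\infty\ \text{ for some }s>0,\qquad \mathbb P(Y<y)>0\ \text{ for all }y>0.\tag{2}$$

Let $v=\operatorname{Var}Y>0$. Exponential service has $v=1$, and gamma laws realize every $v$.

Bob observes $\mathbf D=(d_k)$ and the coalition observes $\mathbf E=(e^j_k)$. Let $Q_{\mathbf E}$ be the law of $\mathbf E$ under Poisson arrivals of rate $\lambda$. Logarithms are natural.

**Definition 1.** A covert timing code of length $n$ consists of

- a message $W$, uniform on $M_n$ values;
- an independent key $K$, uniform on $L_n$ values and known only to Alice and Bob;
- a possibly stochastic encoder that maps $(W,K)$ to $\mathbf A$;
- a decoder that maps $(\mathbf D,K)$ to an estimate $\hat W$.

Write $\epsilon_n=\mathbb P(\hat W\ne W)$ and $\delta_n=\|P_{\mathbf E}-Q_{\mathbf E}\|_1$. A rate $R$ is *achievable with key rate* $R_K$ if some sequence of codes has $\epsilon_n\to0$, $\delta_n\to0$, $\mathbb Ed_n\le n/\lambda+o(n)$, and

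$$\liminf_{n\to\infty}\frac{\lambda\log M_n}{n}\ge R,\qquad\limsup_{n\to\infty}\frac{\lambda\log L_n}{n}\le R_K.$$

By the maximum entropy bound of [2], every such sequence satisfies

$$I(\mathbf A;\mathbf D)=h(\mathbf D)-nh(S_1)\le n\log(\mu_1/\lambda)+o(n).\tag{3}$$

Hence no rate above $C=\lambda\log(\mu_1/\lambda)$ is achievable. The *keyless covert capacity* $C_0$ is the supremum of the rates achievable with $L_n=1$. We write $R_K^{\min}$ for the infimum of the key rates with which every $R<C$ is achievable.

## III. Main Results

Let $B$ and $B'$ be independent standard Brownian motions, and put

$$\pi_t=\mathbb P\big(1+B_s+\sqrt v\,B'_s\ge0\text{ for all }s\le t\ \big|\ B\big).$$

Mallein and Miłoś [11] proved that there is a constant $\kappa=\kappa(v)>1$ such that

$$\lim_{t\to\infty}\frac{\log\pi_t}{\log t}=-\frac\kappa2\quad\text{almost surely.}\tag{4}$$

They also proved the random walk version. In it, $B$ and $B'$ are independent walks whose i.i.d. steps are centered, have unit variance, and have an exponential moment in absolute value. The initial gap $1$ may be any fixed $x>0$. Then (4) holds with the same $\kappa$, almost surely on the event that all the $\pi_t$ are positive.

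Let $\Lambda=\log\frac1{1-\rho}$. By the *heavy traffic regime* we mean that $\rho\uparrow1$ and $m=m(\rho)$ satisfies $(\log m)/\Lambda\to\beta\in[0,\infty)$. Here $C_0$ and $R_K^{\min}$ are evaluated at fixed $(m,\rho)$ before the limit is taken.

**Theorem 1.** *Assume (2).*

*(a) In the heavy traffic regime,*

$$C_0\to\begin{cases}\lambda\log(\mu_1/\lambda),&\beta<\kappa,\\0,&\beta>\kappa.\end{cases}$$

*For $\beta>\kappa$, the largest achievable rate tends to zero even with a key whose rate tends to zero as $\rho\uparrow1$.*

*(b) Let $\rho=1$, and let $m=n^{\beta+o(1)}$ grow with the code length. Then $C_0=\lambda\log(\mu_1/\lambda)$ if $\beta<\kappa/2$, and $C_0=0$ if $\beta>\kappa/2$.*

The threshold does not depend on Bob's service rate. The proof also shows that it is unchanged if the wardens know their own service times. For exponential wardens, we also determine the price of covertness to first order.

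**Theorem 2.** *Let $Y$ be exponential. In the heavy traffic regime,*

$$R_K^{\min}=\lambda\big((\beta-\kappa)^++o(1)\big)\log\frac1{1-\rho}.$$

The converses in both theorems cover arbitrary stochastic encoders. The last theorem locates the threshold.

**Theorem 3.** *For every $v>0$,*

$$\max\Big(\frac{7-v}4,\ \frac1{8v}\Big)\le\kappa(v)\le1+\frac1v.$$

*In particular, $3/2\le\kappa\le2$ for exponential wardens.*

Note that $\kappa$ has order $1/v$ for small $v$. Nearly deterministic servers therefore make weak coalitions, because they all idle together. In contrast, the single-warden key bound of [1, Theorem 2] grows as service becomes nearly deterministic.

## IV. Proofs of Theorems 1, 2 and 3

We rescale time so that $\lambda=1$, and we use two standard facts.

The first is soft covering [3], [15]. Suppose the information density of a channel under a given input law is at most $nr$ with probability tending to one. Draw at least $e^{nr'}$ independent codewords from that law, where $r'>r$. Then the expected variational distance between the output laws of the codebook and of the input tends to zero.

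The second concerns an exponential server of rate $\mu$. For any vector $\mathbf a$, ordered or not, the recursion (1) gives departures with density

$$f_\mu(\mathbf d|\mathbf a)=\prod_k\mu e^{-\mu(d_k-\max(d_{k-1},a_k))}\,\mathbf 1\{d_k\ge\max(d_{k-1},a_k)\}.$$

Consequently, if $a'_k\le a_k$ for all $k$, then

$$f_\mu(\mathbf d|\mathbf a')\ge f_\mu(\mathbf d|\mathbf a)\exp\Big(-\mu\sum_k(a_k-a'_k)\mathbf 1\{d_{k-1}\le a_k\}\Big).\tag{5}$$

### A. The Number of Idle Wardens

Let $N_k=\#\{j:e^j_{k-1}\le a_k\}$ be the number of wardens that packet $k$ finds idle. Probabilities involving $N_k$ always refer to Poisson arrivals.

Let $X_1,X_2,\dots$ be unit exponentials and $Y_1,Y_2,\dots$ copies of $Y$, all independent. Write $X_{[i]}$ and $Y_{[i]}$ for their partial sums, and define

$$p_t(\rho)=\mathbb P\big(\rho Y_{[i]}\le X_{[i]}\text{ for all }i\le t\ \big|\ X\big).$$

Unroll (1) backwards from packet $k$. Since the wardens are independent given the arrivals, $N_k$ has the mixed binomial law $\mathrm{Bin}(m,p_{k-1}(\rho))$.

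For $\rho<1$, the waiting times eventually agree with their stationary ergodic versions [16]. Hence the empirical law of $N_1,\dots,N_n$ converges almost surely to the law of $N\sim\mathrm{Bin}(m,p)$, where $p=p_\infty(\rho)$.

**Lemma 1.** *Almost surely $p_t(1)=t^{-\kappa/2+o(1)}$. Moreover, $(\log p)/\Lambda\to-\kappa$ in probability as $\rho\uparrow1$.*

*Proof.* Let $p_t^x(X)=\mathbb P(Y_{[i]}\le x+X_{[i]}\text{ for all }i\le t\mid X)$. This is positive by (2), so the random walk version of (4) applies for all rational $x>0$. For $x\le X_1/2$,

$$\mathbb P(Y_1\le X_1/2\mid X_1)\;p^x_{t-1}(X_2,X_3,\dots)\le p_t(1)\le p_t^x(X).$$

The first factor is positive, which gives the first claim.

For the upper bound on $p$, take $t=\lfloor(1-\rho)^{-2}/\Lambda\rfloor$. Then $p\le p_t(\rho)$, and $p_t(\rho)$ is $p_t(1)$ evaluated at $X/\rho$. The relative entropy between the laws of $(X_i/\rho)_{i\le t}$ and $(X_i)_{i\le t}$ is $O(t(1-\rho)^2)=o(1)$. By Pinsker's inequality and the first claim, $p\le e^{-(\kappa-o(1))\Lambda}$ in probability.

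For the lower bound, take $t=\lceil\Lambda(1-\rho)^{-2}\rceil$. All the constraints are decreasing events in $(Y_i)$, so Harris's inequality gives

$$p\ge p_t(1)\;\mathbb P\big(\rho Y_{[i]}\le X_{[i]}\text{ for all }i>t\ \big|\ X\big).$$

By the Hájek–Rényi inequality, the last factor has mean at least $1-2(1+v)/(t(1-\rho)^2)$, which tends to one. ∎

Now let $\ell=\ell(\rho)\ge1$ satisfy $(\log\ell)/\Lambda\to\alpha$. Apply Markov's and Chebyshev's inequalities conditionally on $p$. By Lemma 1, in the heavy traffic regime,

$$\mathbb P(N\ge\ell)\to\begin{cases}1,&\alpha<\beta-\kappa,\\0,&\alpha>\beta-\kappa.\end{cases}\tag{6}$$

### B. Proof of Theorem 1

In the lemmas of this subsection, $m$ may depend on $n$. We begin with achievability. Let $\mathcal I=\{k\le n:N_k\ge1\}$.

**Lemma 2.** *For every $R\in(0,C)$ there is $\theta>0$, depending only on $R$ and $\mu_1$, with the following property. If $\mathbb P(|\mathcal I|>\theta n)\to0$, then $R$ is achievable without a key.*

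*Proof.* Choose $\eta\in(0,1]$ and $R'$ with $R<R'<\log\mu_1-\mu_1\eta$.

**Encoding:** Divide time into slots of length $\eta$. For Poisson arrivals $\mathbf A$, define $\mathbf A'$ by $a'_k=\eta\lfloor a_k/\eta\rfloor$. Draw $\lceil e^{nR}\rceil$ independent codewords from the law of $\mathbf A'$. To send a codeword, Alice draws $\mathbf A$ from its conditional law given that $\mathbf A'$ equals the codeword. Averaged over codebooks, the arrivals are exactly Poisson.

**Decodability:** Bob looks for the unique codeword $\mathbf a'$ with $f_{\mu_1}(\mathbf D|\mathbf a')e^{d_n}\ge e^{nR'}$. By (5), the transmitted codeword satisfies

$$\frac1n\log\big(f_{\mu_1}(\mathbf D|\mathbf A')e^{d_n}\big)\ge\log\mu_1-\frac{\mu_1}n\sum_kS_k-\mu_1\eta+\frac{d_n}n.$$

The right side tends to $\log\mu_1-\mu_1\eta$ in probability, so this codeword passes with probability tending to one.

A stationary $M/M/1$ queue has Poisson departures [17] and is empty at time zero with probability $1-1/\mu_1$. So the density of $\mathbf D$ is at most $ce^{-d_n}$, with $c=(1-1/\mu_1)^{-1}$. By Markov's inequality, each other codeword passes with probability at most $ce^{-nR'}$. The union bound shows that the average error probability vanishes.

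**Covertness:** The density of $\mathbf A$ is $e^{-a_n}$ on ordered vectors. Given $\mathbf A'$, the offsets $a_k-a'_k$ are therefore independent across slots. Their law within a slot depends only on the range of packet indices in that slot. Draw one offset vector in advance for every possible range. Let $\Omega$ consist of these vectors and all the wardens' service times. Then $\Omega$ is independent of $\mathbf A'$.

For each $k\in\mathcal I$, record $k$, its slot number, and the first and last packet indices in that slot. Call this record $V$. It is a function of $(\mathbf A',\Omega)$.

The pair $(V,\Omega)$ determines $\mathbf E$. Indeed, it determines $a_k$ for $k\in\mathcal I$, and for $k\notin\mathcal I$ every warden has $e^j_k=e^j_{k-1}+T^j_k$.

With probability tending to one, $|\mathcal I|\le u:=\lceil\theta n\rceil$ and $a_n\le2n$. In that case $V$ consists of four nondecreasing sequences, each of length at most $u$, with entries in $\{0,\dots,\lceil2n/\eta\rceil\}$. So $V$ lies in a fixed set $\mathcal V$ with

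$$|\mathcal V|\le\binom{\lceil2n/\eta\rceil+1+u}{u}^4\le e^{nR/2},$$

where the last step holds for small $\theta$ and large $n$.

The channel from $\mathbf A'$ to $(V,\Omega)$ has information density $-\log\mathbb P(V|\Omega)$. The probability that $V\in\mathcal V$ and this density exceeds $\log(n|\mathcal V|)$ is at most $1/n$. Soft covering therefore applies to $(V,\Omega)$, and hence to $\mathbf E$.

Finally, $\mathbb E|d_n/n-1|\to0$ under Poisson arrivals. Thus some sequence of codebooks makes this quantity, $\epsilon_n$ and $\delta_n$ vanish together. ∎

We turn to the converse. The first step shows that a covert input must stay close to a true Poisson process when packets find many wardens idle. Let $y_\ell=\mathbb E\min(Y_1,\dots,Y_\ell)$. By (2), $y_\ell\to0$ as $\ell\to\infty$.

**Lemma 3.** *For any code, one can generate from $\mathbf E$ and independent randomness a unit-rate Poisson process $\tilde a_1<\tilde a_2<\cdots$ such that, for all $k\le n$, $\ell\le m$ and $\eta>0$,*

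$$\mathbb P(|a_k-\tilde a_k|>\eta)\le\mathbb P(N_k<\ell)+\eta+\frac{2y_\ell}\eta+\delta_n.\tag{7}$$

*Proof.* Use a maximal coupling to generate $\tilde{\mathbf E}\sim Q_{\mathbf E}$ from $\mathbf E$, so that $\mathbb P(\tilde{\mathbf E}\ne\mathbf E)\le\delta_n$. Then draw arrivals and service times from their conditional law given $\tilde{\mathbf E}$ in the Poisson system. Tildes refer to this system.

Let $F_k=\min_je^j_k$, and let $G_k$ be the $\ell$th smallest of $e^1_{k-1},\dots,e^m_{k-1}$. Take the $\ell$ wardens who finish packet $k-1$ first, breaking ties by index, and let $\xi_k$ be the least of their service times for packet $k$. This choice of wardens is independent of those service times, so $\mathbb E\xi_k\le y_\ell$. By (1),

$$a_k\le F_k\le\max(a_k,G_k)+\xi_k.\tag{8}$$

The same statements hold with tildes.

The increment $\tilde a_k-\tilde a_{k-1}$ has density at most one and is independent of $(\tilde a_{k-1},\tilde G_k)$. Also, $\tilde G_k>\tilde a_k$ exactly when $\tilde N_k<\ell$. Hence

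$$\mathbb P(\tilde G_k>\tilde a_k-\eta)\le\mathbb P(N_k<\ell)+\eta.$$

So, outside an event of probability at most the right side of (7), we have

$$\mathbf E=\tilde{\mathbf E},\qquad G_k\le\tilde a_k-\eta,\qquad\xi_k<\eta,\qquad\tilde\xi_k<\eta.$$

In that case $G_k+\eta\le F_k$. Then (8) and its tilde version force both $a_k$ and $\tilde a_k$ into $[F_k-\eta,F_k]$. ∎

The second step shows that random samples of a Poisson process cannot determine a message of positive rate that is independent of the sampling times.

**Lemma 4.** *Let $\Pi$ be a unit-rate Poisson counting process on $[0,qb]$, where $q$ is an integer and $b>0$. Let $W$ be finite-valued, with any dependence on $\Pi$. Let $\Sigma$ be a Poisson process of rate $\mu_1$, independent of $(W,\Pi)$. Let $O$ consist of $\Sigma$ and the values of $\Pi$ at the points of $\Sigma\cap[0,qb]$. Then*

$$H(W)\le q\log(e(1+b))+e^{\mu_1b}H(W|O).$$

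*Proof.* Cut $[0,qb]$ into $q$ blocks of length $b$. Let $\Pi_i$ be the point pattern in block $i$, and let $Z$ be the vector of block counts. Each count has mean $b$, so $H(Z)\le q\log(e(1+b))$. The blocks are independent given $Z$, so

$$H(W|Z)=H(W|\Pi)+\sum_iI_i,\qquad I_i=I(W,\Pi_{<i};\Pi_i|Z).$$

Fix a realization $\sigma$ of $\Sigma$, and let $O_\sigma$ be the corresponding samples. By the chain rule,

$$H(W|O_\sigma,Z)=H(W|\Pi)+\sum_iI(W;\Pi_i|\Pi_{<i},O_\sigma,Z).$$

Suppose $\sigma$ misses block $i$. Then $\Pi_i$ is independent of $(\Pi_{<i},O_\sigma)$ given $Z$. The $i$th term therefore equals $I(W,\Pi_{<i},O_\sigma;\Pi_i|Z)$, which is at least $I_i$.

Each block is missed with probability $e^{-\mu_1b}$. Averaging over $\sigma$ gives $H(W|O)\ge e^{-\mu_1b}H(W|Z)$. The claim follows from $H(W)\le H(Z)+H(W|Z)$. ∎

**Lemma 5.** *For every $R>0$ there are $\ell$ and $\eta\in(0,1)$, depending only on $R$, $\mu_1$ and the law of $Y$, with the following property. If*

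$$\limsup_{n\to\infty}\frac1n\sum_{k\le n}\mathbb P(N_k<\ell)\le\eta,$$

*then $R$ is not achievable with key rate $\eta$.*

*Proof.* The constants $b$ and $\eta$ are fixed at the end. Choose $\ell$ with $y_\ell\le\eta^2$. The hypothesis implies $m\ge\ell$ for large $n$. Suppose $R$ is achievable with key rate $\eta$. Let $q=\lceil2n/b\rceil$, and let $\Pi$ be the process of Lemma 3 restricted to $[0,qb]$.

Realize Bob's server by an independent Poisson clock $\Sigma$ of rate $\mu_1$, at each ring of which one packet leaves if any is present. Let $r_k$ be the number of rings in $[0,a_k]$. Then $\mathbf D$ is a function of $(\Sigma,\mathbf r)$.

Let $\tilde r_k$ be the number of rings in $[0,\min(\tilde a_k,qb)]$. Then $\tilde{\mathbf r}$ is almost surely a function of the observation $O$ of Lemma 4. An interval of length at most $\eta$ contains a ring with probability at most $\mu_1\eta$. Together with (7) and $\mathbb P(\tilde a_n>2n)\to0$, this gives

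$$\frac1n\sum_k\mathbb P(r_k\ne\tilde r_k)\le(4+\mu_1)\eta+o(1).$$

Put $s_k=r_k-r_{k-1}$ with $r_0=0$, and define $\tilde s_k$ likewise. Let $J_k=(1+s_k)\mathbf 1\{s_k\ne\tilde s_k\}$. The $J_k$ and $\tilde{\mathbf r}$ determine $\mathbf r$.

Let $J$ be $J_k$ at a uniformly random index. For large $n$ we have $z:=\mathbb P(J\ne0)\le2(5+\mu_1)\eta$. We also have $\mathbb EJ\le1+2\mu_1$, because $\mathbb Er_n=\mu_1\mathbb Ea_n\le\mu_1\mathbb Ed_n$. A positive integer variable of mean $x$ has entropy at most $\log(ex)$. With $h_2$ the binary entropy, concavity of entropy gives

$$\frac1nH(\mathbf r|\tilde{\mathbf r})\le H(J)\le h_2(z)+z\log\frac{e(1+2\mu_1)}z\le\omega(\eta),$$

where the function $\omega$ depends only on $\mu_1$ and tends to zero with $\eta$.

By Fano's inequality,

$$H(W|O)\le\log L_n+n\omega(\eta)+\log2+\epsilon_n\log M_n.$$

Insert this in Lemma 4 and let $n\to\infty$ to obtain

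$$R\le\frac2b\log(e(1+b))+e^{\mu_1b}\big(\eta+\omega(\eta)\big).$$

Choosing first $b$ large and then $\eta$ small makes the right side less than $R$, a contradiction. ∎

We can now prove part (a). If $\beta<\kappa$, then (6) gives $\mathbb P(N\ge1)\to0$. Since $|\mathcal I|/n\to\mathbb P(N\ge1)$ almost surely, Lemma 2 applies to any fixed $R\in(0,C)$ once $\rho$ is close to one. If $\beta>\kappa$, then (6) gives $\mathbb P(N<\ell)\to0$ for each fixed $\ell$. So Lemma 5 applies to any fixed $R>0$ once $\rho$ is close to one.

For part (b), recall that $p_t(1)$ is nonincreasing in $t$ and equals $t^{-\kappa/2+o(1)}$. If $\beta<\kappa/2$, then $\mathbb P(N_k\ge1)\to0$ uniformly over $xn\le k\le n$, for each $x>0$. Thus $\mathbb E|\mathcal I|=o(n)$, and Lemma 2 applies to every $R\in(0,C)$. If $\beta>\kappa/2$, then $mp_n(1)\to\infty$ almost surely. Thus $\max_{k\le n}\mathbb P(N_k<\ell)\to0$ for every $\ell$, and Lemma 5 applies to every $R>0$. ∎

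### C. Proof of Theorem 2

The wardens now have exponential servers of rate $\mu_2=1/\rho$. We take $\rho$ close enough to one that $\mu_2\le\mu_1$.

**Encoding:** As in [1], draw an independent Poisson codeword for each message and key, and send it unchanged.

**Decodability:** Bob knows the key. The decoding argument of Lemma 2, with no rounding, works for every $R<C$.

**Covertness:** Fix $\alpha>(\beta-\kappa)^+$ and let $\ell=\lceil e^{\alpha\Lambda}\rceil$. Put $\theta=\mathbb P(N>\ell)+1/\Lambda$, which tends to zero by (6).

Define $a'_k$ by rounding $a_k$ down to a multiple of $1/\ell$ if $N_k\le\ell$, and to a multiple of $1/m$ otherwise. In both cases $N_k(a_k-a'_k)\le1$. Let $f(\mathbf e|\mathbf a)$ be the product of the $m$ wardens' densities. By (5),

$$f(\mathbf E|\mathbf A')\ge e^{-\mu_2n}f(\mathbf E|\mathbf A).$$

With probability tending to one, $a_n\le2n$ and at most $\theta n$ indices have $N_k>\ell$. In that case there are at most $8^n$ choices for the integer parts of $\mathbf A'$, at most $2^n$ for the set of these indices, and at most $\ell^nm^{\theta n}$ for the fractional parts. So $\mathbf A'$ lies in a fixed set $\mathcal A$ of size at most $(16\ell m^\theta)^n$.

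Let $g$ be the density of $Q_{\mathbf E}$, and let $\bar f$ be the average of $f(\cdot|\mathbf a')$ over $\mathcal A$. Since $\bar f$ is a probability density, $\mathbb P(\bar f(\mathbf E)>ng(\mathbf E))\le1/n$. Hence, with probability tending to one,

$$\frac1n\log\frac{f(\mathbf E|\mathbf A)}{g(\mathbf E)}\le\log\ell+\theta\log m+\log16+\mu_2+\frac{\log n}n.$$

Soft covering gives $R_K^{\min}\le(\alpha+o(1))\Lambda$. Letting $\alpha\downarrow(\beta-\kappa)^+$ proves the upper bound.

**Converse:** We may assume $\beta>\kappa$. We first show that a single warden's channel is a degraded version of Bob's.

Feed Bob's departures into an auxiliary exponential queue of rate $\mu_2$. A packet that finds this queue empty skips it with probability $\mu_2/\mu_1$. If the auxiliary queue is busy, packets exit at rate $\mu_2$. If only Bob's queue is busy, they exit at rate $\mu_1\cdot\mu_2/\mu_1=\mu_2$. For any fixed arrival times, the exits therefore have the law of one warden's departures.

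Suppose $R$ is achievable with key rate $R_K$, and put $U=(W,K)$. By (3) and Fano's inequality, $\log M_n\le nC+o(n)$ and

$$I(\mathbf A;\mathbf D|U)=I(\mathbf A;\mathbf D)-I(U;\mathbf D)\le n(C-R)+o(n).$$

The wardens are independent given $\mathbf A$, and each is degraded with respect to Bob. So $I(\mathbf A;\mathbf E|U)\le mI(\mathbf A;\mathbf D|U)$, and

$$I(\mathbf A;\mathbf E)\le H(U)+I(\mathbf A;\mathbf E|U)\le n\big(C+R_K+m(C-R)\big)+o(n).\tag{9}$$

For a lower bound, fix $0<\alpha<\beta-\kappa$. Let $\ell=\lceil e^{\alpha\Lambda}\rceil$ and $\eta=(\log\ell)/\ell$. Here $y_\ell=1/\ell$, so the average over $k$ of the right side of (7) converges to

$$z=\mathbb P(N<\ell)+\eta+2/\log\ell.$$

By (6), $z\to0$ as $\rho\uparrow1$.

If $\mathbf A$ and $\tilde a_k$ were independent given $\tilde a^{k-1}$, the event $|a_k-\tilde a_k|\le\eta$ would have probability at most $2\eta$. Data processing therefore gives

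$$I(\mathbf A;\mathbf E)\ge\sum_kI(\mathbf A;\tilde a_k|\tilde a^{k-1})\ge\sum_k\Big(\mathbb P(|a_k-\tilde a_k|\le\eta)\log\frac1{2\eta}-\log2\Big).$$

Combine this with (9). At fixed $(m,\rho)$, let $n\to\infty$ and then $R\uparrow C$. We obtain

$$R_K^{\min}\ge(1-z)\log\frac1{2\eta}-\log2-C=(\alpha-o(1))\Lambda.$$

Letting $\alpha\uparrow\beta-\kappa$ proves the lower bound. ∎

### D. Proof of Theorem 3

Let $r=(1+v)^{-1/2}$ and $U=r(B+\sqrt vB')$. Then $U$ is a standard Brownian motion having correlation $r$ with $B$. Let $\mathcal S_t=\{U_s\ge-r\text{ for all }s\le t\}$, so that $\pi_t=\mathbb P(\mathcal S_t|B)$. By the reflection principle, $\mathbb P(\mathcal S_t)=t^{-1/2+o(1)}$.

**The bound $\kappa\le1+1/v$:** For standard Gaussian vectors $\Gamma,\Gamma'$ with correlation $r$ and any $f\ge0$, reverse hypercontractivity [14] gives

$$\mathbb E\log\mathbb E[f(\Gamma')|\Gamma]\ge\frac1{1-r^2}\log\mathbb E\big[f(\Gamma')^{1-r^2}\big].$$

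Apply this to the increments of $B$ and $U$ on a finite grid, with $f$ the indicator that $U\ge-r$ on the grid. Refining the grid and using monotone convergence, we get

$$\mathbb E\log\pi_t\ge(1+1/v)\log\mathbb P(\mathcal S_t).$$

The bound follows from (4) and Fatou's lemma.

**The bound $\kappa\ge(7-v)/4$:** Let $\tau=\inf\{s:2+U_s\le\sqrt s\}$. Optional stopping for the martingale $(2+U_s)^2-s$, followed by Harris's inequality, gives

$$4=\mathbb E\big[((2+U_t)^2-t)\mathbf 1\{\tau>t\}\big]\ge t\,\mathbb P(U_t\ge\sqrt{2t},\ \tau>t)\ge t\,\mathbb P(U_1\ge\sqrt2)\,\mathbb P(\tau>t).$$

So $\mathbb P(\tau>t)=O(1/t)$, as in [13].

Let $J=\int_1^ts^{-1/2}dB_s$, a centered Gaussian of variance $\log t$. Tilting the measure by $e^{-J/(2r)}$ shifts $U_s$ by $-(\sqrt s-1)^+$. If the shifted path stays above $-r$ until time $t$, then $\tau>t$. Hence

$$\mathbb E[\pi_t\mathbf 1\{J\le0\}]\le\mathbb E\big[e^{-J/(2r)}\mathbf 1_{\mathcal S_t}\big]\le t^{(1+v)/8}\,\mathbb P(\tau>t)=O\big(t^{-(7-v)/8}\big).$$

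Since $\mathbb P(J\le0)=1/2$, the left side is at least $t^{-\kappa/2-o(1)}$ by (4). This gives the bound.

**The bound $\kappa\ge1/(8v)$:** Let $\phi_s=(-B_s/\sqrt s)^+$ and $H_t=\int_1^t\phi_s^2\,ds/s$. In the time variable $u=\log s$, the process $B_s/\sqrt s$ is a stationary Ornstein–Uhlenbeck process with covariance $e^{-|u-u'|/2}$. By the ergodic theorem, $H_t/\log t\to1/2$ almost surely. Also, $c=\int_1^\infty s^{-3/2}\phi_s\,ds$ has finite mean, so it is almost surely finite.

On $\mathcal S_t$, integrate the inequality $\sqrt vB'_s\ge-B_s-1$ against $s^{-3/2}\phi_s\,ds$ to get

$$\sqrt v\int_1^ts^{-3/2}\phi_sB'_s\,ds\ge H_t-c.$$

Given $B$, the left side is a centered Gaussian. Its variance is at most $4vH_t$ by Young's inequality, since $\int e^{-|u|/2}du=4$. For large $t$, therefore,

$$\pi_t\le\exp\Big(-\frac{(H_t-c)^2}{8vH_t}\Big)=t^{-1/(16v)+o(1)}.$$

Comparing with (4) gives the bound. ∎

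## V. Conclusions

We found how many heavily loaded wardens it takes to stop keyless covert communication with a receiver behind an exponential queue. Under (2), the keyless capacity falls from its full value to zero at $(1-\rho)^{-\kappa+o(1)}$ wardens. For exponential wardens, the key rate needed for full capacity grows logarithmically beyond this point. The threshold lies well above $1/(1-\rho)$ because common arrivals make the wardens idle together. The exact value of $\kappa$, and the keyless capacity at $\beta=\kappa$, remain open.
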